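# Gaussian and Stable Noise in the Postsynaptic Potential: A Sharp Threshold at Half the Clearance Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—After a single release of neurotransmitters (NTs), the postsynaptic potential (PSP) has been modeled as Gaussian, and its coefficient of variation (CoV) has been observed to level off. We determine when these two properties hold. We consider the chemical master equation of a synapse with saturating receptors, finitely many spatial compartments, and binding rates that converge integrably in time, followed by a linear membrane. The answer depends on one ratio, $p=\lambda/\alpha$, where $\lambda$ is the clearance rate of a lone NT and $\alpha$ is the membrane leak rate. The late PSP has a power-law tail of index $p$, and its CoV stays bounded if and only if $p>2$. Let the number $N_0$ of NTs and the numbers of receptors grow in proportion, and exclude a fixed initial time interval. The worst-case Kolmogorov error of the Gaussian model over time is then $O(N_0^{-1/2})$ for $p>3$, of exact order $N_0^{-1/2}\log N_0$ for $p=3$, and of exact order $N_0^{1-p/2}$ for $2<p<3$. For $p\le2$, it is at least $1/2$. For $p<2$, the PSP converges to a stable law once the cleft is empty. For every $p>2$, a model with independent NTs and modified weights has error $O(N_0^{-1/2})$.

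## I. Introduction

A chemical synapse turns the random binding of NTs to receptors into a random voltage, the PSP. The postsynaptic membrane averages over many binding events, so one expects the PSP to be nearly Gaussian and less noisy than the receptor occupancy. However, the membrane also forgets. At late times, it weighs a few lingering NTs against the faded contribution of all the others, and it is not obvious which dominates.

Lotter, Schäfer, and Schober [1] described the synapse by a chemical master equation (CME) with a time-dependent binding rate. They proposed a Gaussian model for the PSP on heuristic grounds. They also found numerically that the CoV of the occupancy diverges whereas the CoV of the PSP approaches a constant, even for a tenfold leakier membrane [1, Sec. V-D]. Other models in molecular communication describe the occupancy at one instant by hypergeometric or binomial laws [2], [3].

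General results on population processes do not settle whether these observations persist. Kurtz's Gaussian approximation [4] holds on bounded time intervals. The analysis of the final phase in [5] concerns trajectories near extinction and the extinction time, while the PSP depends on the saturated phase and the final phase together. For independent particles, the relevant mechanisms are known. Exponential growth stopped at an exponential time produces power laws [6], [7], and sums of independent random exponentials pass from Gaussian to stable behavior [8]. We are not aware of corresponding results for NTs that compete for receptors, or of a proven error bound for the Gaussian PSP model.

In this paper, we ask for which synapses the Gaussian model and the CoV plateau hold for all times. Under the assumptions of Section II, our contributions are as follows.

1. We show that the plateau exists if and only if the leak rate is less than half the clearance rate.
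2. Below this threshold, we approximate the PSP of a large synapse by a sum of independent terms. The error is $O(N_0^{-1/2})$, uniformly after any fixed positive time.
3. Above the threshold, we prove a stable limit law for large synapses and determine its scale.
4. We bound the worst-case error of the Gaussian model. The order is exact when the leak rate is at least one third and less than one half of the clearance rate.

The results cover the CME of [1] and any connected finite spatial mesh, so they are not an artifact of eliminating space. The proofs use the second-class particle coupling [9] and the idea of linearizing a mean-field system around independent particles [10]. The main work is to control the interaction over the whole lifetime of the NTs.

Section II introduces the model. Section III treats a synapse of fixed size, and Section IV treats large synapses. Section V evaluates the threshold for the scenarios of [1], and Section VI concludes.

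## II. System Model

### A. The Chemical Master Equation

The cleft is a finite set $\mathcal X$ of compartments. At $t=0$, $N_0$ NTs are released into compartment $x_0$. Solute NTs move independently according to an irreducible, time-homogeneous Markov chain on $\mathcal X$ and are degraded at rate $\kappa_e>0$.

The receptors form a finite, nonempty set $\mathcal J$ of pools. Pool $j$ lies in compartment $x_j$ and has $C_j\ge1$ receptors, all initially free. If $O_j$ of them are occupied, each solute NT in $x_j$ binds to the pool at rate $k_j(t)(1-O_j/C_j)$. A bound NT cannot be degraded, and it returns to $x_j$ at rate $\kappa_{d,j}>0$. Throughout, we assume the following.

**(A)** Each $k_j$ is bounded and continuous on $[0,\infty)$ and positive on $(0,\infty)$. Moreover, $\int_0^\infty|k_j(t)-k_j^\infty|\,dt<\infty$ for some $k_j^\infty>0$.

The state $X(t)$ lists the numbers of NTs in the states $\ell\in\mathcal X\cup\mathcal J$. We write $S_j=X_{x_j}$ and $O=\sum_jO_j$, and $N$ is the total number of NTs left. One compartment and one pool give the CME of [1], with $k(t)=C\kappa_a(t)$.

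### B. The Clearance Rate

Let $G$ be the sub-generator of a lone NT with binding rates $k_j^\infty$. It is irreducible. Its Perron–Frobenius eigenvalue is $-\lambda<0$, with positive right eigenvector $\psi$ and left eigenvector $\pi$, the latter normalized to a probability vector. We call $\lambda$ the *clearance rate*. For one compartment and one pool, $\lambda$ is the smaller root of

$$(\kappa_d-\lambda)(\kappa_e-\lambda)=k^\infty\lambda. \tag{1}$$

In [1], the binding rate is derived from the solution $(c,o)$, with $c\geq0$ and $0\le o\le C$, of

$$\partial_tc=D\partial_{xx}c-\kappa_ec,\qquad o'=-D\partial_xc(a,t)=\kappa_a(1-o/C)c(a,t)-\kappa_do$$

on $0<x<a$. The boundary at $0$ is reflecting, $c(\cdot,0)=N_0\delta_0$, and $o(0)=0$. This choice is admissible.

**Proposition 1.** *The rate $k(t)=\kappa_ac(a,t)/\int_0^ac(x,t)\,dx$ satisfies (A). Its clearance rate is the unique root in $(0,\min(\kappa_d,\kappa_e))$ of*

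$$(\kappa_d-\lambda)D\varrho\tanh(\varrho a)=\kappa_a\lambda,\qquad\varrho=\sqrt{(\kappa_e-\lambda)/D}. \tag{2}$$

*Proof:* See Appendix G.

### C. The Postsynaptic Potential

We use the linear membrane of [1], with leak rate $\alpha>0$ and gain $\beta>0$. The depolarization is

$$V(T)=\beta e^{-\alpha T}W_T,\qquad W_T=\int_0^Te^{\alpha t}O(t)\,dt.$$

Once all NTs are degraded, $V(T)=\beta e^{-\alpha T}W_\infty$. Hence $W_\infty$ is the amplitude of the late PSP. We put

$$p=\lambda/\alpha,\qquad\nu(t)=N_0e^{-\lambda t}.$$

Let $d_K$ be the supremum distance between distribution functions. The error of the Gaussian model is

$$\Delta(T)=d_K\big(V(T),\,\mathcal N(\mathbb EV(T),\operatorname{Var}V(T))\big).$$

### D. The Large-System Limit

In Section IV, $N_0\to\infty$ while the ratios $C_j/N_0$ and all rates are fixed. This scaling leaves the rate in Proposition 1 unchanged, and it retains saturation.

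Let $m(t)$ solve the deterministic rate equations, with components $s_j=m_{x_j}$ and $o_j=m_j$, and put $\bar W_T=\int_0^Te^{\alpha t}\sum_jo_j\,dt$. Then $m(t)/N_0$ is the law of a single NT $\xi(t)$ whose binding rates are

$$\tilde k_j(t)=k_j(t)\big(1-o_j(t)/C_j\big).$$

We call $\xi$ the *reference NT*.

We fix $t_0>0$ to exclude the onset, when almost nothing has bound. The constants in $\lesssim$ and $\asymp$, and the generic constants $c,K>0$, depend only on the rates, $\alpha$, $t_0$, and the ratios $C_j/N_0$, unless stated otherwise.

## III. The Late PSP of a Fixed Synapse

**Theorem 1.** *Fix $N_0$ and the $C_j$, and allow constants to depend on them. Then $\Pr\{W_\infty>y\}\asymp y^{-p}$ as $y\to\infty$. As $T\to\infty$, the CoV of $V(T)$ tends to a finite positive limit if $p>2$. Otherwise,*

$$\mathrm{CoV}^2(V(T))\asymp\begin{cases}T,&p=2,\\ e^{(2\alpha-\lambda)T},&1<p<2,\\ e^{\lambda T}/T^2,&p=1,\\ e^{\lambda T},&p<1,\end{cases}$$

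*and $\Delta(T)\to1/2$. For every $p$, $\mathrm{CoV}^2(O(T))\asymp e^{\lambda T}$.*

*Proof:* See Appendix B.

Thus, for $p<1$, the membrane changes the late CoV by a bounded factor only. The proof also covers the nonlinear conductance model of [1].

## IV. The PSP of a Large Synapse

### A. A Model With Independent Neurotransmitters

Independent copies of the reference NT reproduce $\bar W_T$. They miss the fact that a bound NT keeps others from binding, which affects the variance at leading order. We account for this by changing the weight of bound time.

Define the *linearized NT* to have binding rates $\tilde k_j$ and unbinding rates $\kappa_{d,j}+k_js_j/C_j$. Fix $T$. Let $u_\ell(t)$ be its expected value of $\int_t^Te^{\alpha\tau}\mathbf 1\{\text{bound at }\tau\}\,d\tau$, given state $\ell$ at time $t$. Put

$$r_j=u_j-u_{x_j},\qquad h_j=k_js_jr_j/C_j,\qquad g_j(t)=e^{\alpha t}-h_j(t), \tag{3}$$

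and let $g_\ell=0$ in solute and degraded states. Define

$$w_T=\int_0^Tg_{\xi(t)}(t)\,dt,\qquad Z_T=\sum_{n=1}^{N_0}\big(w_T^{(n)}-\mathbb Ew_T\big), \tag{4}$$

where the $w_T^{(n)}$ are independent copies of $w_T$. The law of $w_T$ does not depend on $N_0$.

**Theorem 2.** *If $p>2$, then $\sup_{T\ge t_0}d_K(W_T-\bar W_T,\,Z_T)\lesssim N_0^{-1/2}$.*

*Proof:* See Appendices C and D.

For the CME of [1], the characteristic function of $w_T$ follows from two linear differential equations. Theorem 2 thus approximates the law of the PSP without solving the CME.

### B. The Stable Limit

By Lemma 1 below, $A=\lim_{t\to\infty}e^{\lambda t}\sum_\ell m_\ell(t)/N_0$ exists and is positive. Let $\xi^*$ be the chain that jumps from $\ell$ to $\ell'\ne\ell$ at rate $\pi_{\ell'}G_{\ell'\ell}/\pi_\ell$, started from $\pi$ conditioned on $\mathcal X$. Put

$$R=\int_0^\infty e^{-\alpha t}\mathbf 1\{\xi^*(t)\in\mathcal J\}\,dt,\qquad H=A\,\mathbb ER^p.$$

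**Theorem 3.** *Let $N_0\to\infty$, and let $T=T(N_0)$ satisfy $\nu(T)\to0$.*

*(i) If $p<2$, then $(W_T-b)/(HN_0)^{1/p}$ converges in law to a $p$-stable law with Lévy measure $p\,y^{-p-1}dy$ on $(0,\infty)$. Here $b=0$ for $p<1$, $b=\bar W_\infty$ for $p>1$, and $b$ is a suitable sequence for $p=1$.*

*(ii) If $p=2$, then $(W_T-\bar W_\infty)/\sqrt{HN_0\log N_0}$ converges in law to $\mathcal N(0,1)$.*

*For one compartment and one pool, $\alpha R$ has the law $\mathrm{Beta}\big(\frac{k^\infty+\kappa_e-\lambda}{\alpha},\,1+\frac{\kappa_d-\lambda}{\alpha}\big)$.*

*Proof:* See Appendix E.

Saturation and the transient of the binding rates enter the scale only through $A$, which is read off from the deterministic model. For $p<1$, even the law of large numbers fails for the late amplitude.

### C. Accuracy of the Gaussian Model

**Theorem 4.** *Let $N_0\to\infty$.*

*(i) If $p>3$, then $\sup_{T\ge t_0}\Delta(T)\lesssim N_0^{-1/2}$. Moreover,*

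$$\sup_{T\ge t_0}\Delta(T)\asymp\begin{cases}N_0^{-1/2}\log N_0,&p=3,\\ N_0^{1-p/2},&2<p<3.\end{cases}$$

*(ii) If $p<2$ and $T=T(N_0)\ge t_0$, then $\Delta(T)\to0$ if and only if $\nu(T)\to\infty$.*

*Proof:* See Appendix F.

By Theorems 1 and 4, the Gaussian model is asymptotically accurate uniformly over $T\ge t_0$ if and only if $\alpha<\lambda/2$. In that case it remains accurate after the last NT is gone. For $\alpha>\lambda/2$, it is accurate exactly as long as many NTs are expected to remain.

## V. Numerical Results

We evaluate (2) for the three scenarios of [1], taking $a=20$ nm and $D=3.3\times10^{-4}\,\mu\mathrm m^2/\mu\mathrm s$. The default membrane of [1] has $\alpha=0.0453\ \mathrm{ms}^{-1}$, and the fast membrane has $\alpha=0.453\ \mathrm{ms}^{-1}$.

| Scenario | $\lambda$ in $\mathrm{ms}^{-1}$ | $p$, default | $p$, fast |
|---|---|---|---|
| $\mathfrak S_0$ | 0.909 | 20.1 | 2.007 |
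| $\mathfrak S_1$ | 0.0364 | 0.80 | 0.080 |
| $\mathfrak S_2$ | 0.00275 | 0.061 | 0.0061 |

The plateau in [1] was reported for $\mathfrak S_0$, and it exists for both membranes. However, the fast membrane is within one percent of the threshold. There, the worst-case Gaussian error has order about $N_0^{-0.003}$, while the model of Theorem 2 retains the order $N_0^{-1/2}$.

In $\mathfrak S_1$ and $\mathfrak S_2$, tight binding or weak degradation makes clearance so slow that there is no plateau for either membrane. These are late-time statements, and they do not conflict with the simulations of the early response in [1].

## VI. Conclusion

In the model considered, the membrane keeps the relative noise of the PSP bounded exactly when its time constant exceeds twice the clearance time $1/\lambda$. The same condition decides whether the Gaussian model is accurate uniformly in time for large synapses. If the time constant is less than twice the clearance time, the late PSP of a large synapse follows a stable law. We have treated one release and finitely many compartments. Repeated releases and the continuum limit remain open, and we have not proved a matching lower bound for $p>3$.

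## Appendix

### A. Two Auxiliary Results

Call an NT *hindered* if it moves and is degraded as in Section II, but binds at rates at most $k_j(t)$ and unbinds at rates at least $\kappa_{d,j}$. These rates may be random, provided they are bounded and adapted. Every NT in the synapse is hindered, as are the reference NT and the linearized NT.

**Lemma 1.** *(a) A hindered NT that is present at time $\tau$ survives until $t\ge\tau$ with conditional probability $\lesssim e^{-\lambda(t-\tau)}$.*

*(b) Let a single NT have unbinding rates $\kappa_{d,j}$ and deterministic binding rates that satisfy (A) with the limits $k_j^\infty$. Then its law $\mu(t)$ satisfies $e^{\lambda t}\mu(t)\to A'\pi$ for some $A'>0$.*

*Proof:* (a) Let $\varepsilon(t)=\sum_j|k_j(t)-k_j^\infty|$, and set $\psi=0$ in the degraded state. The eigenvalue equation $\kappa_{d,j}(\psi_{x_j}-\psi_j)=-\lambda\psi_j$ shows that $\psi_j>\psi_{x_j}$. Slower binding and faster unbinding therefore lower the drift of $\psi$. So this drift is at most $(-\lambda+K\varepsilon(t))\psi$. Since $\varepsilon$ is integrable, (a) follows.

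(b) Define $\varepsilon$ from the given rates. The function $\eta(t)=e^{\lambda t}\mu(t)\psi$ satisfies $|\eta'|\lesssim\varepsilon\eta$, so it has a positive finite limit. Variation of constants gives, uniformly in $L\ge0$,

$$e^{\lambda(t+L)}\mu(t+L)=e^{\lambda t}\mu(t)e^{(G+\lambda I)L}+O\Big(\int_t^\infty\varepsilon\Big).$$

By the Perron–Frobenius theorem, $e^{(G+\lambda I)L}\to\psi\pi/(\pi\psi)$. Let $L\to\infty$ and then $t\to\infty$. ∎

By (a), $\mathbb EN(t)\lesssim\nu(t)$ and $m_\ell(t)\lesssim\nu(t)$. The rate equations keep $o_j<C_j$. Hence the $\tilde k_j$ satisfy (A), and (b) gives $m_\ell(t)\asymp\nu(t)$ for $t\ge t_0/4$.

Put $\delta=X-m$, with components $\delta S_j=S_j-s_j$ and $\delta O_j=O_j-o_j$.

**Lemma 2.** *For all $t\ge0$,*

$$\mathbb E|\delta|^2\lesssim\nu,\qquad\mathbb E|\delta|^4\lesssim\nu^2+\nu,\qquad|\mathbb E\delta|\lesssim(1+t)e^{-\lambda t}.$$

*Proof:* Couple two synapses that differ by one extra NT, letting them make the same transitions at the largest possible rates.

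If the extra NT is solute, it moves and is degraded as usual, and it binds at rate $k_j(1-O_j/C_j)$. If it is in pool $j$, it unbinds at rate $\kappa_{d,j}$. In that case, the smaller system also binds at an excess rate $k_jS_j/C_j$, and such a binding moves the discrepancy to $x_j$. So the discrepancy is a single hindered NT.

By Lemma 1(a), adding an NT at time $\tau$ changes $\mathbb E[X_\ell(t)\mid X(\tau)]$ by $\lesssim e^{-\lambda(t-\tau)}$. Every transition removes one NT and adds at most one. The martingale $\tau\mapsto\mathbb E[X_\ell(t)\mid X(\tau)]$ thus has jumps of size $\lesssim e^{-\lambda(t-\tau)}$, at total rate $\lesssim N(\tau)$. Therefore

$$\operatorname{Var}X_\ell(t)\lesssim\int_0^t\nu(\tau)e^{-2\lambda(t-\tau)}d\tau\lesssim\nu(t).$$

In particular, $\|N\|_2\lesssim\nu+\sqrt\nu$. The Burkholder–Rosenthal inequality now bounds the fourth central moment by a constant times

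$$\Big(\int_0^t\|N(\tau)\|_2\,e^{-2\lambda(t-\tau)}d\tau\Big)^2+\int_0^t\nu(\tau)e^{-4\lambda(t-\tau)}d\tau\lesssim\nu^2+\nu.$$

The expected binding flux into pool $j$ exceeds the deterministic one by

$$k_j\Big(1-\frac{\mathbb EO_j}{C_j}\Big)\mathbb E\delta S_j-\frac{k_js_j}{C_j}\mathbb E\delta O_j-\frac{k_j}{C_j}\operatorname{Cov}(S_j,O_j).$$

Hence $\mathbb E\delta$ solves the forward equation of a hindered NT with a source of size $\lesssim e^{-\lambda t}$. Lemma 1(a) gives $|\mathbb E\delta|\lesssim te^{-\lambda t}$. This bias is $\lesssim\sqrt\nu$, so the central moment bounds transfer to $\delta$. ∎

### B. Proof of Theorem 1

Let $\zeta$ be the time at which the last NT is degraded, and let $C=\sum_jC_j$. Then

$$\Pr\{\zeta>t\}\lesssim e^{-\lambda t},\qquad W_T\le(C/\alpha)e^{\alpha\min(\zeta,T)}.$$

With positive probability, exactly one NT remains at time $1$. It then moves with binding rates $k_j(t)$. For integers $n\ge2$, let $E_n$ be the event that $O\ge1$ throughout $[n,n+1]$ and $\zeta\in(n+1,n+2]$. These events are disjoint, and Lemma 1(b) gives $\Pr(E_n)\gtrsim e^{-\lambda n}$. On $E_n$, we have $W_T\ge e^{\alpha n}$ for $T\ge n+1$.

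These upper and lower bounds prove the tail estimate. They also give

$$\mathbb EW_T^q\asymp\int_0^Te^{(q\alpha-\lambda)t}dt,\qquad q=1,2,\quad T\ge4.$$

With positive probability no NT ever binds. By the Cauchy–Schwarz inequality, $\operatorname{Var}W_T\ge\Pr\{W_\infty=0\}\,\mathbb EW_T^2$. The stated orders of the CoV follow. For $p>2$, both moments converge by dominated convergence. For the occupancy, $\mathbb EO(T)^2\asymp\mathbb EO(T)\asymp e^{-\lambda T}$.

If $p\le2$, the standard deviation of $W_T$ diverges and dominates its mean, while $W_T\to W_\infty<\infty$ almost surely. The standardized PSP therefore tends to $0$ in probability, which gives $\Delta(T)\to1/2$.

In the nonlinear conductance model, the integrand of $W_T$ is multiplied by $\exp(-\gamma\int_t^TO)$ for a constant $\gamma>0$. This factor is at most $1$. On $E_n$, it is at least $e^{-2\gamma C}$ for $t\in[n,n+1]$. The same proof applies. ∎

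### C. Comparison With Independent Neurotransmitters

*1) An exact identity.* For now, let the $h_j$ be arbitrary continuous real functions, and define $g_j$, $w_T$, and $Z_T$ from them as in (3) and (4). For real $\theta$, put

$$\varphi_\ell(t)=\mathbb E\Big[e^{i\theta\int_t^Tg_{\xi(\tau)}(\tau)d\tau}\,\Big|\,\xi(t)=\ell\Big],\qquad\varphi^X=\prod_\ell\varphi_\ell^{X_\ell},$$

$$Y_t=e^{i\theta(W_t-d(t))}\varphi(t)^{X(t)},\qquad d(t)=N_0\mathbb Ew_T+\int_0^t\sum_jh_jo_j\,d\tau.$$

Then $Y_0=\mathbb Ee^{i\theta Z_T}$. Also $Y_T=e^{i\theta(W_T-\bar W_T)}$, because $N_0\mathbb Ew_T=\int_0^T\sum_jg_jo_j$.

Apply Dynkin's formula to $Y_t$, and use the backward equation of the reference NT for $\varphi'$. The movement, unbinding, and degradation terms cancel. The weights leave the term $i\theta h_j\,\delta O_j$, and the true binding rate differs from $\tilde k_j$ by $-k_j\delta O_j/C_j$. Thus

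$$\mathbb Ee^{i\theta(W_T-\bar W_T)}-\mathbb Ee^{i\theta Z_T}=\sum_j\int_0^T\mathbb E\big[e^{i\theta(W_t-d(t))}\Psi_j(t)\big]dt, \tag{5}$$

$$\Psi_j=\delta O_j\Big[i\theta h_j\varphi^X-\frac{k_j}{C_j}S_j\,\varphi^{X-\mathbf 1_{x_j}}(\varphi_j-\varphi_{x_j})\Big].$$

Here $\mathbf 1_{x_j}$ is a unit vector, and the second term is zero when $S_j=0$.

*2) Cancellation.* Now take $h_j$ from (3). The backward equation of the linearized NT in state $j$ reads

$$-u_j'=e^{\alpha t}-(\kappa_{d,j}+k_js_j/C_j)r_j=g_j-\kappa_{d,j}r_j.$$

In solute states, the linearized and reference NTs have the same rates. Hence $u_\ell(t)$ is also the conditional mean of $\int_t^Tg_{\xi(\tau)}(\tau)\,d\tau$ for the reference NT.

Define

$$B(t)^2=\int_t^Te^{2\alpha\tau-\lambda(\tau-t)}d\tau,\qquad B_0=B(0).$$

For $\tau\ge t$, we have $B(\tau)\le e^{\lambda(\tau-t)/2}B(t)$. If $p>2$, then also $B(t)\lesssim e^{\alpha t}$, and $B_0\asymp1$ for $T\ge t_0$.

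By Lemma 1(a), the integral $\int_t^Te^{\alpha\tau}\mathbf 1\{\text{bound}\}\,d\tau$ of a hindered NT has $L^2$ norm $\lesssim B(t)$. Consequently,

$$|u_\ell|\lesssim B,\qquad|h_j|\lesssim e^{-\lambda t}B,\qquad\int_t^T|h_j|\,d\tau\lesssim B(t). \tag{6}$$

So $\int_t^Tg_\xi$ has $L^2$ norm $\lesssim B(t)$, and

$$|\varphi_\ell-1|\lesssim|\theta|B,\qquad|\varphi_\ell-1-i\theta u_\ell|\lesssim\theta^2B^2.$$

If $S_j\ge1$, the bracket in $\Psi_j$ equals

$$\frac{k_j}{C_j}\varphi^{X-\mathbf 1_{x_j}}\Big[s_j\big(i\theta r_j\varphi_{x_j}-(\varphi_j-\varphi_{x_j})\big)-\delta S_j(\varphi_j-\varphi_{x_j})\Big].$$

The coefficient of $s_j$ is $O(\theta^2B^2)$, since its first-order terms cancel. If $S_j=0$, the bracket is $i\theta k_js_jr_j\varphi^X/C_j$, and $s_j=|\delta S_j|$. In both cases $|\Psi_j|\lesssim\Gamma_t\Xi_t$, where

$$\Gamma_t=|\varphi_{x_0}|^{(X_{x_0}-1)_+}\le1,\qquad\Xi_t=N_0^{-1}\big(\nu\theta^2B^2|\delta|+|\theta|B|\delta|^2\big).$$

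In the rest of this appendix section, we work in the following range.

**(R)** $T\ge t_0$, and either $p>2$, or $p<2$ and $\nu(T)\ge c_0$ for a fixed $c_0>0$. Constants may depend on $c_0$.

In this range,

$$N_0^{-1}\int_0^T(\nu+\sqrt\nu)B\,dt\lesssim B_0. \tag{7}$$

For $p>2$, this follows from $B\lesssim e^{\alpha t}$. For $p<2$, it follows from $\sqrt\nu\lesssim\nu$ and $B\le e^{\lambda t/2}B_0$. Lemma 2 and (7) give

$$\int_0^T\|\Xi_t\|_2\,dt\lesssim\sqrt{N_0}\,\theta^2B_0^2+|\theta|B_0. \tag{8}$$

*3) Mean and variance.* Write $\sigma^2=\operatorname{Var}W_T$ and $\sigma_Z^2=\operatorname{Var}Z_T$. We claim that, in the range (R),

$$\sigma_Z\asymp\sqrt{N_0}B_0,\qquad|\mathbb EW_T-\bar W_T|+|\sigma-\sigma_Z|\lesssim B_0. \tag{9}$$

Set $u=0$ in the degraded state. The martingale $\int_0^tg_\xi+u_{\xi(t)}(t)$ shows that

$$\sigma_Z^2=\int_0^T\sum_{\ell\to\ell'}F_{\ell\ell'}(t)(u_{\ell'}-u_\ell)^2dt, \tag{10}$$

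where $F_{\ell\ell'}$ is the deterministic flux of the transition $\ell\to\ell'$. The upper bound on $\sigma_Z$ follows from $\|w_T\|_2\lesssim B_0$.

For the lower bound, keep only unbinding from one pool $j$ and degradation in $x_j$. For $t\ge t_0/4$, their contribution to the integrand is $\gtrsim\nu(r_j^2+u_{x_j}^2)\gtrsim\nu u_j^2$. The unbinding rates are bounded, so $u_j(t)\gtrsim e^{\alpha t}\min(1,T-t)$. Integration gives $\sigma_Z^2\gtrsim N_0B_0^2$.

The drift of $\delta$ is that of the linearized NT, plus a flux $-k_j\delta S_j\delta O_j/C_j$ from each $x_j$ to $j$. Dynkin's formula for $\sum_\ell u_\ell\delta_\ell$ therefore yields

$$W_T-\bar W_T=M-\sum_j\int_0^T\frac{k_jr_j}{C_j}\,\delta S_j\,\delta O_j\,dt.$$

Here $M$ is the terminal value of a centered martingale that jumps by $u_{\ell'}-u_\ell$ at each transition $\ell\to\ell'$. By Lemma 2 and (7), the sum of integrals has $L^2$ norm $\lesssim B_0$.

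The second moment $\mathbb EM^2$ is (10) with expected fluxes in place of deterministic ones. By Lemma 2, these fluxes differ by $\lesssim(1+t)e^{-\lambda t}$. Hence

$$|\mathbb EM^2-\sigma_Z^2|\lesssim\int_0^T(1+t)e^{-\lambda t}B^2dt\lesssim(1+\log N_0)^2B_0^2,$$

where $T\lesssim1+\log N_0$ is used when $p<2$. Dividing by $\sigma_Z$ completes the proof of (9).

### D. Proof of Theorem 2

Let $p>2$ and $t_1=t_0/2$. We show that there is $\theta_0>0$ such that, for $|\theta|\le\theta_0$ and $0\le t\le T$,

$$\big|\mathbb E[e^{i\theta W_t}\Psi_j(t)]\big|\lesssim e^{-cN_0\theta^2}\|\Xi_t\|_2. \tag{11}$$

Construct the synapse from independent Poisson processes of marks. Each NT has movement marks for each ordered pair of compartments, and it has degradation marks. Each receptor has release marks. Each pair of an NT and a receptor of pool $j$ has encounter marks at rate $k_j(t)/C_j$. A mark is executed whenever the current state permits it.

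*Case $t\le t_1$.* By (6), $|g_j(\tau)|\lesssim e^{\alpha\tau}$. By Lemma 1(a), the variable $\int_t^Tg_\xi$, started from $x_0$, has a uniformly bounded moment of some order greater than $2$.

Its variance is uniformly bounded below. To see this, repeat the lower bound for (10) on $[5t_0/8,7t_0/8]$, where all state probabilities are bounded below. A Taylor expansion therefore gives

$$|\varphi_{x_0}(t)|\le e^{-c\theta^2},\qquad|\theta|\le\theta_0, \tag{12}$$

uniformly in $t\le t_1$ and $T\ge t_0$.

The count $X_{x_0}(t)$ is at least the number of NTs without any mark in $[0,t_1]$. That number is binomial, with $N_0$ trials and a fixed positive success probability. Thus $\|\Gamma_t\|_2\lesssim e^{-cN_0\theta^2}$, and the Cauchy–Schwarz inequality gives (11).

*Case $t>t_1$.* Divide $[0,t_1]$ into four equal consecutive intervals $I_1,\dots,I_4$, and fix a pool $j'$. Call an NT and a receptor of this pool an *isolated pair* if their marks in $[0,t_1]$ satisfy the following conditions.

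- All movement marks of the NT lie in $I_1$, and they take it from $x_0$ to $x_{j'}$.
- Exactly one encounter mark involves the NT or the receptor. It involves both and lies in $I_2$.
- The receptor has exactly one release mark, which lies in $I_3$.
- The NT has exactly one degradation mark, which lies in $I_4$.

A given pair is isolated with probability $\gtrsim1/N_0$. So the number $L$ of isolated pairs has mean $\gtrsim N_0$. Adding one mark changes $L$ by at most $2$, and the total intensity of marks on $[0,t_1]$ is $\lesssim N_0$. Bernstein's inequality for martingales with bounded jumps, applied to the Doob martingale of $L$, gives

$$\Pr\{L<\mathbb EL/2\}\le e^{-cN_0}.$$

Condition on everything except the positions in $I_3$ of the release marks of the isolated pairs. These positions $U_1,\dots,U_L$ are then independent and uniform on $I_3$. They affect neither the other NTs nor the state after $t_1$. Their only effect on $W_t$ is the additive term $\sum_ne^{\alpha U_n}/\alpha$.

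After decreasing $\theta_0$ if necessary, the conditional characteristic function of this term has modulus at most $e^{-c\theta^2L}$. Since $\|e^{-c\theta^2L}\|_2\lesssim e^{-c'N_0\theta^2}$ for $|\theta|\le\theta_0$, the Cauchy–Schwarz inequality gives (11) again.

*Smoothing.* We use Esseen's smoothing and concentration inequalities [11, Chs. III and V] in the following combined form. For any two laws with characteristic functions $f_1,f_2$,

$$d_K\le K\int_0^{\theta_0}\frac{|f_1-f_2|}{\theta}d\theta+\frac K{\theta_0}\int_0^{\theta_0}|f_2|\,d\theta,$$

with an absolute constant $K$. Apply this to $W_T-\bar W_T$ and $Z_T$. By (5), (8), and (11),

$$|f_1-f_2|\lesssim e^{-cN_0\theta^2}\big(\theta+\sqrt{N_0}\,\theta^2\big).$$

By (12), $|f_2|\le e^{-cN_0\theta^2}$. Both integrals are $\lesssim N_0^{-1/2}$. ∎

### E. Proof of Theorem 3

*1) The tail for one NT.* Let $w_T^\circ=\int_0^Te^{\alpha t}\mathbf 1\{\xi(t)\in\mathcal J\}\,dt$. We first show, for every $p>0$, that

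$$\Pr\{w_\infty^\circ>y\}\sim Hy^{-p}. \tag{13}$$

Let $\zeta$ now be the lifetime of the reference NT. By Lemma 1(b) and the identity $\kappa_e\pi(\mathcal X)=\lambda$, its density is asymptotic to $\lambda Ae^{-\lambda z}$ as $z\to\infty$. Write

$$w_\infty^\circ=e^{\alpha\zeta}R',\qquad R'=\int_0^\zeta e^{-\alpha t}\mathbf 1\{\xi(\zeta-t)\in\mathcal J\}\,dt\le1/\alpha.$$

Given $\zeta=z$, the reversed path is a Markov chain started from $m(z)$ conditioned on $\mathcal X$. Its rate from $\ell$ to $\ell'$ at time $t$ is $F_{\ell'\ell}(z-t)/m_\ell(z-t)$.

As $z\to\infty$, the initial law converges to that of $\xi^*$. By (A) and Lemma 1(b), the rates converge to those of $\xi^*$ in $L^1$ on bounded intervals. Times beyond $t$ contribute at most $e^{-\alpha t}/\alpha$ to $R'$. So the conditional law of $R'$ converges to the law of $R$.

Integrate over $z$ and substitute $z=v+\alpha^{-1}\log y$. Since $R'\le1/\alpha$, the integrand vanishes for $v<\alpha^{-1}\log\alpha$. Dominated convergence gives

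$$y^p\Pr\{w_\infty^\circ>y\}\to\lambda A\int_{-\infty}^\infty e^{-\lambda v}\Pr\{R>e^{-\alpha v}\}\,dv=A\,\mathbb ER^p.$$

*2) Removing the interaction.* Use (5) with $h_j=0$. Let $0<\gamma\le1$ and $\gamma<p$. Lemma 1(a) gives $|\varphi_\ell(t)-1|\lesssim|\theta|^\gamma e^{\gamma\alpha t}$, uniformly in $T$. Lemma 2 gives $\mathbb E[S_j|\delta O_j|]\lesssim\nu^{3/2}+\nu$. Since $\gamma\alpha<\lambda$, we may integrate and let $T\to\infty$ to obtain

$$\big|\mathbb Ee^{i\theta W_\infty}-(\mathbb Ee^{i\theta w_\infty^\circ})^{N_0}\big|\lesssim\sqrt{N_0}\,|\theta|^\gamma.$$

For $p<2$, choose $\gamma\in(p/2,\min(p,1))$ and $\theta=\omega(HN_0)^{-1/p}$. For $p=2$, choose $\gamma=1$ and $\theta=\omega(HN_0\log N_0)^{-1/2}$. In both cases, the right side tends to zero for fixed $\omega$.

The stated limits for $W_\infty$ now follow from (13) and the classical limit theorem for independent summands with a power-law tail [13, Ch. XVII]. They transfer to $W_T$ because $\Pr\{W_T\ne W_\infty\}\le\mathbb EN(T)\lesssim\nu(T)\to0$.

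*3) One compartment and one pool.* By (1), $\xi^*$ binds at rate $\alpha a_1=k^\infty+\kappa_e-\lambda$ and unbinds at rate $\alpha a_2=\kappa_d-\lambda$. Let $Y_S$ and $Y_O$ denote $\alpha R$ for a solute and a bound start, respectively. Conditioning on the first jump gives

$$Y_S\overset d=\mathrm{Beta}(a_1,1)\,Y_O,\qquad1-Y_O\overset d=\mathrm{Beta}(a_2,1)\,(1-Y_S),$$

with independent factors. This system is a contraction in Wasserstein distance. The product rule for beta variables shows that its solution is the familiar law for filtered two-state noise, namely $Y_S\sim\mathrm{Beta}(a_1,a_2+1)$ and $Y_O\sim\mathrm{Beta}(a_1+1,a_2)$. ∎

### F. Proof of Theorem 4

*Part (i).* Put $Y=(w_T-\mathbb Ew_T)/\sigma_Z$ and $\Delta_Z=d_K(Z_T/\sigma_Z,\mathcal N(0,1))$. Theorem 2 and (9) give $|\Delta(T)-\Delta_Z|\lesssim N_0^{-1/2}$, uniformly in $T\ge t_0$.

We use two classical bounds for sums of independent, identically distributed variables. The upper bound is in [11, Ch. V], and the lower bound is due to Hall and Barbour [12]. With absolute constants,

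$$\Delta_Z\lesssim N_0\,\mathbb E\min(Y^2,|Y|^3),$$

$$N_0\,\mathbb E[Y^2;|Y|>1]+N_0\,\big|\mathbb E[Y^3;|Y|\le1]\big|\lesssim\Delta_Z+N_0^{-1}.$$

By (6), $w_T-\mathbb Ew_T$ differs from $w_T^\circ$ by a uniformly bounded amount. By (13), its tail is $\lesssim y^{-p}$, uniformly in $T$. Since $\sigma_Z\asymp\sqrt{N_0}$, the first inequality gives the three upper bounds.

For the lower bounds, choose $T$ so large that $\Pr\{w_T^\circ>y\}\gtrsim y^{-p}$ for $1\le y\le N_0$. If $2<p<3$, then

$$N_0\,\mathbb E[Y^2;|Y|>1]\ge N_0\Pr\{Y>1\}\gtrsim N_0^{1-p/2}.$$

If $p=3$, the negative part of $w_T-\mathbb Ew_T$ is bounded, while the third moment of its positive part, truncated at $\sigma_Z$, is $\gtrsim\log N_0$. Hence $N_0\,\mathbb E[Y^3;|Y|\le1]\gtrsim N_0^{-1/2}\log N_0$. Both lower bounds dominate $N_0^{-1/2}$, so they transfer to $\Delta(T)$.

*Part (ii).* Passing to subsequences, assume that $\nu(T)\to\nu_*\in[0,\infty]$. If $\nu_*=0$, Theorem 3 and the convergence of types theorem exclude $\Delta(T)\to0$.

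If $\nu_*>0$, we are in the range (R). Put $\theta=\omega/\sigma_Z$ in (5). By (8) and (9), the right side is $\lesssim(\omega^2+|\omega|)N_0^{-1/2}$. Using (9) once more, $\Delta(T)\to0$ if and only if $Z_T/\sigma_Z$ is asymptotically standard normal. By the Lindeberg–Feller theorem, this is equivalent to Lindeberg's condition.

Since $p<2$, we have $B_0\asymp e^{(\alpha-\lambda/2)T}$. Therefore $\sigma_Z\asymp e^{\alpha T}\sqrt{\nu(T)}$, and (6) gives $|w_T|\lesssim e^{\alpha T}$. If $\nu_*=\infty$, the normalized summands are uniformly small, and Lindeberg's condition holds.

If $0<\nu_*<\infty$, then $T\to\infty$. The reference NT is bound throughout $[T-1,T]$ with probability $\gtrsim e^{-\lambda T}\asymp1/N_0$. On this event, (6) gives

$$w_T-\mathbb Ew_T\ge ce^{\alpha T}-KB_0\gtrsim\sigma_Z.$$

So Lindeberg's condition fails. ∎

### G. Proof of Proposition 1

Constants here may depend on all parameters. Regard $\mu_t=(c(\cdot,t),o(t))$ as a measure on $[0,a]\cup\{*\}$, where $*$ is the bound state.

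Let $P_t$ be the semigroup of the linear problem obtained by dropping $o/C$. It is self-adjoint with respect to Lebesgue measure plus an atom of mass $\kappa_a/\kappa_d$ at $*$. Its quadratic form is

$$\int_0^a(Df'^2+\kappa_ef^2)\,dx+\kappa_a\big(f(*)-f(a)\big)^2,$$

and it has discrete decay rates $\lambda_1<\lambda_2\le\cdots$.

The two sides of (2) are monotone in opposite directions and cross once. At the root, $\psi(x)=\cosh\varrho x$ and $\psi(*)=\kappa_d\psi(a)/(\kappa_d-\lambda)$ define a positive eigenfunction. Hence $\lambda_1=\lambda$.

With $J=\kappa_a\,o\,c(a,\cdot)/C\ge0$, Duhamel's formula reads

$$\mu_t=N_0\delta_0P_t+\int_0^tJ(\tau)(\delta_a-\delta_*)P_{t-\tau}\,d\tau. \tag{14}$$

So $\eta=\mu_t(\psi)$ satisfies $\eta'=-\lambda\eta-(\psi(*)-\psi(a))J$. This gives $o\lesssim\eta\lesssim e^{-\lambda t}$.

Let $q_t$ be the Neumann heat kernel on $[0,a]$. Dropping the absorption at $a$ gives

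$$c(a,t)\le N_0e^{-\kappa_et}q_t(0,a)+\kappa_d\int_0^to(\tau)e^{-\kappa_e(t-\tau)}q_{t-\tau}(a,a)\,d\tau\lesssim e^{-\lambda t}.$$

We used that $q_t(0,a)$ is bounded, that $q_t(a,a)\lesssim1+t^{-1/2}$, and that $\lambda<\kappa_e$. Thus $J\lesssim e^{-\lambda t}\eta$, and $e^{\lambda t}\eta$ has a positive limit.

Point evaluations are uniformly bounded in the form norm. Hence the orthonormal eigenfunctions satisfy $\sup_x\sum_n\psi_n(x)^2/\lambda_n<\infty$. Choose $\lambda<\lambda'<\min(\lambda_2,2\lambda)$. The kernel of $P_t$ without its first mode, multiplied by $e^{\lambda't}$, is then integrable in $t$ and bounded for $t\ge1$, uniformly in both arguments. From (14) and $J\lesssim e^{-2\lambda t}$,

$$c(x,t)=K\eta(t)\psi(x)+O(e^{-\lambda't}),\qquad t\ge1,$$

uniformly in $x$. So $k(t)$ converges exponentially fast to $k^\infty=\kappa_a\varrho\coth(\varrho a)$.

The function $k$ is continuous with $k(0)=0$, and it is positive for $t>0$ by the maximum principle. This proves (A). Finally, (2) is equivalent to (1) for this value of $k^\infty$. ∎
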